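# Identifying All Causal Effects with Logarithmically Many Experiments When Only the Response Is Observable

Claude

*Autonomous unpublished manuscript*

Wang et al. (2020) ask how to identify the effects of features $X_1,\dots,X_p$ on a response $Y$ when experiments report only $Y$. They prove that singleton interventions suffice under interventional-faithfulness, an assumption they support by an informal argument. They bound the expected cost on two random families of graphs, obtaining about $\frac56(p+1)$ experiments on complete graphs.

We extend their theorem to experiments on at most $k$ variables and find the optimal worst-case cost. For every causal graph and generic mechanisms, **$\lceil\log_2(p+1)\rceil$ experiments of unrestricted size, each reporting only the mean of $Y$, identify all single and joint effects on $Y$.** This number is exactly optimal. For each $k$, the optimal cost is
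$$\Theta\Big(\frac pk\cdot\frac{\log(p+1)}{\log(1+p/k)}\Big).$$
Both lower bounds hold even for deterministic strategies that observe every variable. The case $k=1$ recovers the identifiability result of Wang et al. (2020).

Part A fixes the setting. Part B states our faithfulness condition and proves that it is generic. Part C describes the design, and Part D proves its guarantees and compares them with earlier work. Part E discusses their scope.

## Part A: Preliminary

Let $\mathbf V=\{X_1,\dots,X_p,Y\}$. The variables follow an unknown causal DAG $G^*$ without latent confounders. Their observational distribution $P$ has a strictly positive density, continuous in its continuous arguments. As in Wang et al. (2020), we know $P$ and the Markov equivalence class $\mathcal M$ of $G^*$, with essential graph $\mathcal E$. We write $G[U]$ for the subgraph induced by $U$.

Fix an arbitrary intervention value $c_v$ for each feature $v$. An *experiment* on a set $S$ of features is the hard intervention $do(S=c_S)$. Under $G\in\mathcal M$, the remaining variables then have density
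$$\frac{P(x)}{\prod_{s\in S}P(x_s\mid x_{\mathrm{Pa}_s[G]})}\bigg|_{x_S=c_S}.\tag{1}$$
The *readout* $r_G(S)$ is either the distribution of $Y$ under (1) or only its mean. This choice is fixed throughout. An experiment returns $r_{G^*}(S)$, and experiments may be chosen adaptively.

Let $\mathrm{Anc}(G)$ be the set of ancestors of $Y$, including $Y$. The word *ancestor* on its own always refers to this set. The *ancestor causal structure* is $G[\mathrm{Anc}(G)]$. Non-ancestors integrate out of the truncated factorization (1). Hence this structure, together with $P$, determines $P(Y\mid do(W=w))$ for every set of features $W$ and every value $w$.

A path is *chordless* if no two nonconsecutive vertices on it are adjacent. A single vertex counts as such a path. A graph is *chordal* if every cycle of length at least four has a chord. A vertex is *simplicial* if its neighbors form a clique. An orientation is *perfect* if it is acyclic and has no v-structure. A vertex set is *convex* if it contains every chordless path between two of its vertices.

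We use two published results.

**Fact 1** (Hauser & Bühlmann, 2012, Theorems 10 and 18 and Proposition 16). *Fix $G\in\mathcal M$ and a partition $\mathcal P$ of $\mathbf V$. Consider the members of $\mathcal M$ that agree with $G$ on all edges between different parts. Let $\mathcal E_{\mathcal P}(G)$ direct the edges on which these members all agree and leave the others undirected. Then $\mathcal E_{\mathcal P}(G)$ is a chain graph with chordal chain components and no induced subgraph $a\to b-c$. This includes $\mathcal E=\mathcal E_{\{\mathbf V\}}(G)$. The members of $\mathcal M$ are exactly the graphs obtained by perfectly orienting each chain component of $\mathcal E$.*

This is their result for the target family $\mathcal P\cup\{\emptyset\}$. It has two consequences that we use repeatedly. A directed path of $G$ never returns to a chain component it has left. A vertex outside a chain component that points to one of its vertices points to all of them.

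**Fact 2** (Farber & Jamison, 1986). *In a chordal graph, every nonsimplicial vertex lies on a chordless path between two simplicial vertices.*

## Part B: Path-faithfulness Assumption

We first describe pairs of DAGs that an experiment should distinguish, and then assume that it does.

**Definition 1** (Separation). A set $S$ of features *separates* two members of $\mathcal M$ if there is a path $\pi=(s,\dots,Y)$ such that:

1. $\pi$ is directed from $s$ to $Y$ in some member of $\mathcal M$;
2. $\pi\cap S=\{s\}$;
3. $s$ has a parent among the vertices of $\pi$ in exactly one of the two DAGs.

**Assumption 1** (Path-faithfulness of order $k$). *If $|S|\le k$ and $S$ separates $G,H\in\mathcal M$, then $r_G(S)\ne r_H(S)$.*

For example, take a triangle with causal order $(X_1,X_2,Y)$ in $G$ and $(X_2,X_1,Y)$ in $H$. The set $\{X_1\}$ separates them through the path $(X_1,X_2,Y)$. For this pair, the assumption says that adjusting for $X_2$ changes the predicted readout. In general the assumption involves only $P$, $\mathcal M$ and $c$, which are known before any experiment.

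**Proposition 1.** *Fix any DAG $G^*$ and any intervention values. Path-faithfulness holds for all orders, already for mean readouts, in each of the following cases.*

*(a) For Lebesgue-almost all intercepts, coefficients and noise variances of a linear Gaussian model on $G^*$.*

*(b) For an open dense set, in the supremum norm, of continuous strictly positive conditional densities on $G^*$. Here each variable ranges over a nondegenerate compact interval or a finite set of at least two reals. If all ranges are finite, the exceptional set also has Lebesgue measure zero.*

The proof finds one distinguishing distribution and then uses analyticity, as Meek (1995) did for ordinary faithfulness; see also Boeken et al. (2024). Guo & Perković (2021) use related Gaussian constructions along paths to distinguish possible total effects.

*Proof.* Suppose $S$ separates $G,H$ through $\pi=(v_0=s,\dots,v_\ell=Y)$, and $s$ has no parent on $\pi$ in $G$. A *witness* is a distribution that is a Markov chain along $\pi$, makes all other variables independent of the chain and of each other, and has $\mathbb E(Y\mid s=c_s)\ne\mathbb EY$. By condition 1, a witness is Markov to every member of $\mathcal M$.

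Evaluate (1) at a witness. The targets other than $s$ do not affect $Y$. The factor for $s$ is $P(x_s\mid x_J)$, where $J$ is the set of its parents on $\pi$. In $G$ we have $J=\emptyset$, so $Y$ has distribution $P(Y\mid s=c_s)$. In $H$ the set $J$ is nonempty, so either $Y\in J$ or $Y\perp s\mid J$. In both cases $Y$ has distribution $P(Y)$. Thus the difference $\delta$ of the two means is nonzero at a witness.

For (a), take $v_0\sim N(c_s-1,1)$ and let $v_{i+1}$ be $v_i$ plus independent standard normal noise. With independent standard normals elsewhere, this is a witness. So $\delta$ is a nonzero rational function of the parameters, and its zero set is null.

For (b), take the following density with respect to the product of the uniform distributions:
$$\prod_{i=0}^{\ell-1}\Big(1+\tfrac12h_i(v_i)h_{i+1}(v_{i+1})\Big).$$
Each $h_i$ is continuous, not identically zero, of mean zero and bounded by one in absolute value. Choose $h_0(c_s)\ne0$ and $h_\ell$ proportional to the centered $Y$. Since $\mathbb E(h_{i+1}\mid v_i)=\frac12h_i(v_i)\,\mathbb Eh_{i+1}^2$, this is a witness.

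The function $\delta$ is continuous in the conditional densities, so $\{\delta\ne0\}$ is open. Join any tuple of conditional densities to that of the witness by a line segment with parameter $\lambda\in[0,1]$. Every marginal density is a polynomial in $\lambda$ with uniformly bounded coefficients, and is uniformly bounded away from zero on $[0,1]$. Hence (1) is bounded and analytic on a fixed complex neighborhood of $[0,1]$, and $\delta$ is analytic there. As $\delta$ is nonzero at the witness, it has finitely many zeros on the segment. This proves density. With finite ranges, $\delta$ is a nonzero rational function, so its zero set is null.

There are finitely many triples $(S,G,H)$, which finishes the proof. □

Interventional-faithfulness (Wang et al., 2020) requires that different minimal parental back-door admissible sets of an ancestor $X_i$ give different distributions $P(Y\mid do(X_i=c_i))$. That paper also takes an intervention on an ancestor to change the distribution of $Y$. For singleton interventions we assume no more than this.

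**Proposition 2.** *These two conditions imply path-faithfulness of order $1$ for distribution readouts.*

*Proof.* Let $\{s\}$ separate $G,H$, named as above. Under the Gaussian witness, $s$ affects $Y$ in $G$, so $s\in\mathrm{Anc}(G)$. If $s\notin\mathrm{Anc}(H)$, the second condition applies. Otherwise, no set is back-door admissible in both DAGs, because such a set would give equal effects under the witness. Their minimal parental sets therefore differ, and the first condition applies. □

## Part C: The Selection of Joint Interventions

A joint intervention tests many edges at once, but its targets may block the paths that carry the information to $Y$. We order the variables so that the necessary paths stay open.

**Blocks.** Let $C$ be a chain component of $\mathcal E$. Its set of *exits* $Z_C$ consists of the vertices of $C$ with a directed path to $Y$ in $\mathcal E$. In particular, $Z_C=\{Y\}$ if $Y\in C$. Call $C$ *relevant* if $Z_C\ne\emptyset$, and let $m\le p+1$ be the largest size of a relevant component.

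For relevant $C$, an *exit path* is a chordless path in $C$ with both ends in $Z_C$. Let $T_C$ be the union of all exit paths. We divide $C$ into *blocks* $B_1,B_2,\dots$ in two steps.

1. While $T_C$ is not covered, choose an exit path with the most uncovered vertices. These vertices, in their order along the path, form the next block.
2. Add the remaining vertices as one-vertex blocks, keeping the covered set convex. Lemma 1 shows that this is possible.

The block sizes are nonincreasing. Listing the blocks in turn gives the *reference order* of $C$. Each *prefix* $F=B_1\cup\dots\cup B_j$ is of at least one of two kinds. An *inner* prefix is a union of exit paths. An *outer* prefix is convex and contains $T_C$.

**Normal DAGs.** No readout depends on the edges among non-ancestors, so we orient them by a fixed rule. Given $G\in\mathcal M$ and a relevant $C$, put $A=\mathrm{Anc}(G)\cap C$ and $U=C$. While $U\ne A$, take the vertex of $U\setminus A$ that is last in the reference order among those simplicial in $C[U]$. Direct all its edges in $C[U]$ towards it, and delete it from $U$.

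Do this in every relevant component and leave all other edges unchanged. The result is the *normal form* of $G$. A DAG is *normal* if it equals its normal form. A *survivor* is a normal member of $\mathcal M$ that matches all readouts obtained so far.

**Cells and splits.** The method keeps a partition $\mathcal P$ of $\mathbf V$ into *cells*, initially the chain components of $\mathcal E$. Irrelevant components are never divided. Every other cell is either a *run*, meaning a union of at least two consecutive blocks, or a *segment*, meaning a set of consecutive vertices of one block. We maintain the invariant
$$\text{all survivors agree on every edge between different cells.}\tag{2}$$
Thus $\mathcal E_{\mathcal P}(G)$ is the same for all survivors $G$. We call its chain components *pieces*. Each piece lies within a cell.

A *split* consists of the following steps.

1. For each cell $I$ to be divided, choose a nonempty proper subset $S_I$. In a run, $S_I$ is a final sequence of whole blocks. In a segment, it is a set of consecutive vertices.
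2. Let $S$ be the union of the sets $Q\cap S_I$ over these cells $I$ and all pieces $Q\subseteq I$ with $Q\not\subseteq S_I$.
3. Partition $S$ into $\lceil|S|/k\rceil$ sets of size at most $k$, and perform one experiment on each.
4. Replace each such $I$ by $S_I$ and the nonempty parts of $I$ before and after $S_I$.

Step 2 leaves untouched any piece lying wholly inside $S_I$. Also $Y\notin S$, because $\{Y\}$ is the first block of its component. Part D.3 specifies the sequence of splits.

## Part D: Theoretical Guarantee

Part D.1 establishes the properties of convex sets and normal DAGs. Part D.2 shows that every split preserves (2). Part D.3 counts the experiments and gives matching lower bounds.

### D.1: proofs about the construction

The first lemma collects standard facts on chordal convexity (Farber & Jamison, 1986). The choice in (c) is that of maximum cardinality search (Tarjan & Yannakakis, 1984).

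**Lemma 1.** *Let $C$ be a connected chordal graph.*

*(a) In a perfect orientation, a chordless path has no collider. Hence each of its vertices has a directed subpath to one of its ends, and every set closed under taking parents is convex.*

*(b) If $F$ is convex and $B\subseteq C\setminus F$ is connected, the vertices of $F$ with a neighbor in $B$ form a clique.*

*(c) A nonempty convex set $F\ne C$ has a convex extension by one vertex. Every ordered clique begins a topological order of some perfect orientation.*

*(d) For $Z\subseteq C$, the union of the chordless paths with both ends in $Z$ is convex.*

*Proof.* (a) A collider on a chordless path would be a v-structure.

(b) Two nonadjacent such vertices would be joined by a chordless path through $B$.

(c) Choose $x\notin F$ with the most neighbors in $F$. If $F\cup\{x\}$ is not convex, there is a chordless path $x,y_1,\dots,y_r,f$ with $r\ge1$, $f\in F$ and all $y_i\notin F$. Let $g$ be any neighbor of $x$ in $F$. Then $g\neq f$, and $g$ is adjacent to $f$ by (b). If $g$ were not adjacent to $y_r$, a shortest path from $g$ to $y_r$ within $\{g,x,y_1,\dots,y_r\}$ would form, with $f$, a chordless cycle of length at least four. So $y_r$ is adjacent to every such $g$ and also to $f$, contradicting the choice of $x$.

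A clique is convex, so we can extend it to $C$ one vertex at a time through convex sets. By (b), the earlier neighbors of each vertex form a clique. Directing all edges forward gives a perfect orientation.

(d) Let $W$ be the smallest convex set containing $Z$. It contains the union in question. Deleting a simplicial vertex of $C[W]$ preserves convexity, so all such vertices lie in $Z$. By Fact 2, the union is all of $W$. □

Part (a) of the next lemma follows the argument of Proposition 2 in Wang et al. (2020).

**Lemma 2.** *Let $G\in\mathcal M$.*

*(a) A vertex of a chain component $C$ of $\mathcal E$ is an ancestor if and only if it has a directed path to $Z_C$ in $G[C]$. In particular, $T_C\subseteq\mathrm{Anc}(G)$ for relevant $C$.*

*(b) Every ancestor in a prefix $F$ of $C$ has a directed path to $Z_C$ in $G[F]$.*

*(c) The normal form of $G$ is well defined, belongs to $\mathcal M$, is normal, and has the same ancestor causal structure as $G$.*

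*Proof.* (a) Given a directed path of $G$ to $Y$, keep only its last vertex in each chain component. By Fact 1 these vertices form a directed path in $\mathcal E$, so each is an exit. The converse is immediate. The claim about $T_C$ follows from Lemma 1(a).

(b) For inner $F$, use Lemma 1(a). For outer $F$, a shortest directed path to $Z_C$ is chordless and has both ends in $F$, so it lies in $F$.

(c) The set $A$ is closed under parents in $G[C]$. Hence the last vertex of $U\setminus A$ in a topological order of $G$ is a sink of $G[U]$, and so is simplicial in $C[U]$. The procedure can therefore always continue. Adding simplicial sinks to $G[A]$ in the reverse order of deletion gives a perfect orientation. It keeps $G[A]$ and directs no edge from $C\setminus A$ into $A$. The claims follow from (a) and Fact 1. □

The next lemma lets us deduce the orientations of edges that no experiment can test.

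**Lemma 3.** *Let $F$ be an outer prefix of $C$. Let $G,H\in\mathcal M$ with $G$ normal, and put $A=\mathrm{Anc}(G)\cap C$. If every edge of $G$ directed from $A\setminus F$ to $F$ is also in $H$, then so is every edge of $G$ directed from $C\setminus F$ to $F$.*

*Proof.* Suppose $s\to f$ in $G$ and $f\to s$ in $H$, with $s\in C\setminus F$ and $f\in F$. By hypothesis $s\notin A$, and hence $f\notin A$. Let $U$ be the set from which $f$ is deleted in the definition of the normal form. Then $s\in U$, and $f$ is simplicial in $C[U]$. Vertices outside $F$ come after $f$ in the reference order, so every simplicial vertex of $C[U]$ lies in $A\cup F$.

In particular, $s$ is not simplicial in $C[U]$. It therefore has a neighbor $x_1\in U\setminus\{f\}$ that is not adjacent to $f$. Since $H[C]$ has no v-structure, $s\to x_1$ in $H$. We claim that
$$\text{no descendant of }x_1\text{ in }H[C]\text{ is adjacent to }f.\tag{3}$$
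Otherwise some directed path from $x_1$ contains an edge $y\to y'$ with $y'$ adjacent to $f$ and $y$ not. Acyclicity gives $f\to y'$, which creates a v-structure.

Follow a directed path $x_1\to\dots\to x_r$ to a sink of $H[U]$. No $x_i$ lies in $F$, since the first one that did would be adjacent to $f$ by Lemma 1(b). The sink $x_r$ is simplicial in $C[U]$, so $x_r\in A$. Let $x_i$ be the first vertex of the path in $A$.

Now follow a directed path of $G[C]$ from $x_i$ to $Z_C\subseteq F$, and let $g$ be its first vertex in $F$. Then $g\in A$, so $g\ne f$. The vertices $s,x_1,\dots,x_i$ and the part of this path before $g$ form a connected subset of $C\setminus F$. By Lemma 1(b), $g$ is adjacent to $f$.

Thus the distinct vertices $x_i,g\in A$ both have neighbors in the connected set $\{f,s,x_1,\dots,x_{i-1}\}\subseteq C\setminus A$. The set $A$ is convex by Lemma 1(a), so $x_i$ and $g$ are adjacent. Acyclicity gives $x_i\to g$ in $G$. By hypothesis this edge is in $H$, which contradicts (3). □

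### D.2: proofs about identifiability

Assume (2) and consider one split, with target set $S$. Given a survivor $G$, call a vertex *live* if it has a directed path to $Y$ in $G$ containing no vertex of $S$.

**Lemma 4.** *For every survivor $G$ and every piece $Q$:*

*(a) if $Q$ contains an ancestor, then it contains a live vertex;*

*(b) if $s\to f$ in $G$, where $s\in Q\cap S$ and $f\in Q\setminus S$ is an ancestor, then $f$ is live.*

*Proof.* We use induction over the pieces in reverse topological order. The induction hypothesis gives:
$$v\in Q\text{ is live if it has a directed path to }Y\text{ that avoids }Q\cap S.\tag{4}$$
This is clear if the path stays in $Q$. Otherwise its last vertex in $Q$ points into a later piece containing an ancestor. That piece has a live vertex, and by Fact 1 the last vertex in $Q$ points to it.

If $Q\cap S=\emptyset$, then (4) proves (a), and (b) is vacuous. Otherwise $Q$ lies in a divided cell $I$ of a relevant component $C$, and $Q\cap S=Q\cap S_I\ne Q$.

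*Case 1: $I$ is a run.* Then $S_I=I\setminus F$ for a prefix $F$, and $Q\setminus S=Q\cap F\neq\emptyset$. By Lemma 2(b), an ancestor in $Q\cap F$ reaches an exit within $F$. That exit is $Y$ or has a directed path to $Y$ that leaves $C$ at once. By (4), every ancestor in $Q\cap F$ is live. This proves (b).

For (a), it remains to find an ancestor in $Q\cap F$. If $F$ is inner, every vertex of $F$ is one. So let $F$ be outer, and let $a\in Q\setminus F$ be an ancestor. Let $g$ be the first vertex in $F$ on a directed path from $a$ to $Z_C$. If $g\in Q$, we are done. Otherwise let $f$ be the first vertex in $F$ on an undirected path in $Q$ from $a$ to $Q\cap F$. By Lemma 1(b), $f$ and $g$ are adjacent. Since $g$ lies in a later piece, $f\to g$, so $f$ is an ancestor.

*Case 2: $I$ is a segment.* Then $I$ lies on an exit path $\Pi$. Since $\Pi$ is chordless, $Q$ is a subpath of $\Pi$ with at least two vertices, and $Q\cap S$ is a proper subpath of $Q$.

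We show that each end $e$ of $Q$ has a directed path to $Y$ meeting $Q$ only at $e$. If $e$ is an end of $\Pi$, it is an exit and this is clear. Otherwise let $e'$ be its neighbor on $\Pi$ outside $Q$. Since $e'$ is not adjacent to all of $Q$, Fact 1 gives $e\to e'$. By Lemma 1(a), $\Pi$ is directed from $e$ through $e'$ to an exit.

At least one end of $Q$ is outside $S$, and it is live by (4). This proves (a). For (b), the subpath from $s$ through $f$ to an end of $Q$ is directed by Lemma 1(a). It avoids $S$ after $s$, so (4) applies. □

**Lemma 5.** *Under path-faithfulness of order $k$, every split preserves (2).*

*Proof.* Let $G,H$ survive the new experiments. Pieces refer to the state before the split. The two DAGs already agree on edges between different pieces.

Consider an edge inside a piece $Q\subseteq I\subseteq C$ that joins different new cells. It has exactly one end in $S_I$, because in a segment the parts before and after $S_I$ are not adjacent. Hence $Q\not\subseteq S_I$, and the edge has ends $s\in S$ and $f\notin S$. By symmetry it suffices to show that $s\to f$ in $G$ implies $s\to f$ in $H$. Suppose instead that $f\to s$ in $H$. Ancestors and liveness refer to $G$, and $S'\subseteq S$ is the experiment containing $s$.

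*Case 1: $f$ is an ancestor.* By Lemma 4(b), $G$ has a directed path $(s,f,\dots,Y)$ meeting $S$ only at $s$. The vertex $s$ has no parent on it in $G$, and has the parent $f$ in $H$. So $S'$ separates $G,H$, a contradiction.

In the remaining cases $f$ is not an ancestor, so $f\notin T_C$. A segment with two or more vertices lies in $T_C$, so $I$ is a run. Write $S_I=I\setminus F$. The prefix $F$ contains $f$ and is therefore outer.

*Case 2: $s$ is an ancestor and $f$ is not.* Let $g$ be the first vertex in $F$ on a directed path of $G$ from $s$ to $Z_C$. It is an ancestor, so $g\ne f$. By Lemma 1(b) it is adjacent to $f$, and $g\to f$ because $f$ is not an ancestor. Since $s\to f\leftarrow g$ is not a v-structure, $s$ and $g$ are adjacent, and $s\to g$ by acyclicity. The path $s\to g\to f$ forces $g\in Q$, and $g\in F$ then gives $g\notin S$. By Lemma 4(b), $g$ is live.

Let $\rho$ be a shortest directed path of $G$ from $g$ to $Y$ avoiding $S$. It is chordless and contains neither $s$ nor $f$. Let $\pi$ be the path $s,f$ followed by $\rho$.

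By Lemma 1(c) and Fact 1, some $K\in\mathcal M$ orders $C$ starting with the clique $s,f,g$. In $K$, the first edge of $\rho$, if there is one, points away from $g$. Also $\rho$ has no collider in $K$, since $K$ and $G$ have the same v-structures. Hence $\pi$ is directed in $K$.

In $G$, every vertex of $\pi$ is a descendant of $s$. In $H$, the vertex $f$ is a parent of $s$. Again $S'$ separates $G,H$, a contradiction.

*Case 3: neither is an ancestor.* Take any edge of $G$ directed from $(\mathrm{Anc}(G)\cap C)\setminus F$ to $F$. If it joins different pieces, it is in $H$. Otherwise it lies in a cell meeting both $F$ and $C\setminus F$. Cells are intervals of the reference order, so this cell is $I$. The edge then goes from an ancestor in $S$ to a vertex outside $S$, and it is in $H$ by Cases 1 and 2. Lemma 3 now gives $s\to f$ in $H$, a contradiction. □

**Proposition 3.** *Under path-faithfulness of order $k$, any sequence of splits that reduces all relevant components to one-vertex cells identifies the ancestor causal structure of $G^*$.*

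*Proof.* Invariant (2) holds initially, and by Lemma 5 it holds at the end. The survivors can then differ only inside irrelevant components. By Lemma 2(a), they have the same ancestor causal structure. By Lemma 2(c), the normal form of $G^*$ has the same structure, and hence the same readouts, as $G^*$. It is therefore a survivor. □

### D.3: proofs about the intervention cost

Logarithmic costs are classical when all variables are measured (Eberhardt et al., 2005). Hauser & Bühlmann (2014) orient an essential graph with $\lceil\log_2\omega\rceil$ experiments, where $\omega$ is the size of its largest undirected clique. Shanmugam et al. (2015) treat bounded sizes through separating systems. These designs rely on seeing every edge between a target and a non-target, which fails in our setting.

With only the response measured, Wang & Zhou (2021) extend the identification method of Wang et al. (2020) to latent variables. Keeping a path open to a single observed output is also the idea behind the test paths of Angluin et al. (2009), who learn circuits with polynomially many experiments. To our knowledge, no sublinear bound valid for all essential graphs was known for the present problem.

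**Theorem 1.** *Let $1\le k\le p$ and assume path-faithfulness of order $k$. For every essential graph, a deterministic adaptive strategy identifies the ancestor causal structure, and hence all single and joint effects on $Y$, with at most*
$$4\Big\lceil\frac pk\Big\rceil\Big\lceil\frac{\log m}{\log(1+\lceil p/k\rceil)}\Big\rceil$$
*experiments of size at most $k$. For $k=p$, it is enough to use*
$$\lceil\log_2m\rceil\le\lceil\log_2(p+1)\rceil$$
*experiments. In the models of Proposition 1, both conclusions hold generically with mean readouts.*

*Proof.* By Proposition 3, we only need to schedule the splits. All relevant components are processed simultaneously.

First let $k=p$, so that a split costs at most one experiment. Put $N=\lceil\log_2m\rceil$. A single split can divide a segment of $w\ge2$ vertices into two or three consecutive parts of size at most $\lceil w/3\rceil$, by taking the second part as $S_I$. So once a block $B_j$ is a cell by itself, $t_j=\lceil\log_3|B_j|\rceil$ further splits reduce it to single vertices.

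We have $2^{t_j}\le|B_j|$. This is clear for $t_j=0$, and otherwise $|B_j|\ge3^{t_j-1}+1\ge2^{t_j}$. Hence in each component
$$\sum_j2^{t_j}\le|C|\le2^N.$$
As in the proof of Kraft's inequality, place intervals of lengths $2^{t_1},2^{t_2},\dots$ consecutively from the left in $[0,2^N)$. Call them the *slots* of the blocks. The lengths are nonincreasing powers of two, so each slot is a dyadic interval.

We maintain that after $i$ splits, each run consists of the blocks whose slots lie in one dyadic interval of length $2^{N-i}$. A run has at least two blocks, so each of its slots lies in one half of that interval. The left half is occupied. Take as $S_I$ the blocks in the right half, and leave the run unchanged if there are none.

After at most $N-t_j$ splits, $B_j$ is a cell by itself. The remaining $t_j$ splits finish it. So $N$ experiments suffice.

For general $k$, put $q=\lceil p/k\rceil+1$ and work in phases. In a phase, divide each run of $b$ blocks into at most $q$ consecutive groups of at most $\lceil b/q\rceil$ blocks. Likewise divide each segment of $w$ vertices into at most $q$ consecutive groups of at most $\lceil w/q\rceil$ vertices. Detach the groups from right to left, using at most $q-1$ splits.

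The target sets of these splits are disjoint sets of features. A phase therefore costs at most $p/k+q-1\le2\lceil p/k\rceil$ experiments. After $\lceil\log_qm\rceil$ phases there are no runs. After as many further phases, every segment is a single vertex. □

We obtain lower bounds on the two skeletons studied by Wang et al. (2020). Part (b) adapts the separating-system argument of Shanmugam et al. (2015) and the entropy bound of Katona (1966) to effects on $Y$.

**Proposition 4.** *Let $n=p+1$, and let $P$ be any distribution that is path-faithful of order $1$. Consider strategies that identify all single-variable effects on $Y$ with at most $N$ experiments, using any intervention values.*

*(a) Let $\mathcal E$ be the line $X_1-\dots-X_p-Y$. A randomized strategy that observes the distribution of $Y$, and succeeds with probability at least $1-\eta$ on every member, has $2^N\ge(1-\eta)n$.*

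*(b) Let $\mathcal E$ be complete. A deterministic strategy with experiments of size at most $k$, even one that observes the joint distribution of all variables, has*
$$N\ge\max\Big\{\lceil\log_2n\rceil,\ \frac nk\cdot\frac{\log n}{\log(en/k)}\Big\}.$$

*Proof.* (a) Write $X_{p+1}=Y$, and let $G_j$ be the member with source $X_j$. For $j<j'$, the set $\{X_j\}$ separates $G_j$ and $G_{j'}$. So the $n$ members require $n$ different answers.

Let $i$ be the largest index targeted by an experiment, and let $x_i$ be its assigned value. Under $G_j$, the distribution of $Y$ is $P(Y\mid X_i=x_i)$ if $j\le i$ and $P(Y)$ otherwise. With its random choices fixed, the strategy is thus a binary decision tree, and it is correct on at most $2^N$ members. Averaging proves the claim.

(b) An adversary keeps an ordered partition of $\mathbf V$, initially with one part. On a query $S$, it replaces each part $D$ by $D\cap S$ followed by $D\setminus S$, discarding empty parts. It answers according to any causal order refining the new partition.

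All orders refining the final partition give the same answers. Indeed, each query is a union of parts, and the conditional densities within a part multiply to the density of that part given the earlier parts.

The response always lies in the last part. Suppose two vertices $u\ne Y$ and $v$ share a final part. Choose a refining order with $Y$ last and $u$ immediately before $v$, and form a second order by exchanging $u$ and $v$. The set $\{u\}$ separates the two through $(u,v,Y)$, or through $(u,Y)$ if $v=Y$. The effect of $u$ is then undetermined.

Hence the $n$ vertices have distinct patterns of membership in the queries, which gives $2^N\ge n$. The pattern of a uniformly random vertex has entropy $\log_2n$. Each of its coordinates has entropy at most $\frac kn\log_2\frac{en}k$. Subadditivity of entropy gives the second bound. □

By Proposition 1, path-faithful distributions exist on both skeletons. Theorem 1 and Proposition 4 therefore give the optimal costs stated at the beginning.

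For random complete graphs, Wang et al. (2020, Proposition 5) bound the expected number of singleton interventions by $\frac56(p+1)+O(\log p)$. With joint interventions, the random splitting idea of Hu et al. (2014) carries over to our setting and gives a doubly logarithmic cost.

**Proposition 5.** *If $\mathcal E$ is complete and path-faithfulness of order $p$ holds, a randomized strategy always identifies the ancestor causal structure. For every causal order, its expected number of experiments is at most $3+\log_2(3+\log_2p)$.*

*Proof.* First intervene on all features. The paths $(s,Y)$ show that this identifies the set $D$ of parents of $Y$, which are its proper ancestors. Stop if $D=\emptyset$. From now on, an experiment on $S\subseteq D$ orients every edge between $s\in S$ and $f\in D\setminus S$, through the path $(s,f,Y)$.

Choose $S\subseteq D$ by independent fair coins. The experiment reveals the causal order on $D$ up to permutations within maximal stretches of equal coin values. Let $L$ be the length of the longest stretch. Give the vertices in each stretch distinct binary labels of length $\lceil\log_2L\rceil$, and perform one experiment per bit. This orients the remaining edges in $D$.

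Since $\Pr(L\ge j)\le p2^{1-j}$, we have $\mathbb EL\le3+\log_2p$. By Jensen's inequality, the expected cost is at most $2+\mathbb E\lceil\log_2L\rceil\le3+\log_2\mathbb EL$. □

## Part E: Scope of the Guarantee

For $k>1$, Theorem 1 uses a faithfulness condition on joint interventions. The condition is generic, and the following example shows that it cannot be replaced by one on singleton interventions.

**Proposition 6.** *For every even $p\ge4$, there is a binary model that is faithful, interventional-faithful and path-faithful of order $1$. In this model, every deterministic strategy observing only $Y$ needs at least $p/2$ experiments in the worst case, whatever their size.*

*Proof.* Let the pairs $(X_{2j-1},X_{2j})$ be independent copies of a strictly positive binary pair with both means $1/3$ and positive covariance. For small $\varepsilon>0$, set
$$P(Y=1\mid X_1,\dots,X_p)=\tfrac12+\varepsilon\prod_{i=1}^p\big(X_i-\tfrac13\big).$$
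The essential graph has the undirected edges $X_{2j-1}-X_{2j}$ and all edges $X_i\to Y$.

Given any set of features, the probability of $Y=1$ is $\frac12+\varepsilon\prod_jg_j$. Here $g_j$ is a function of the given features in pair $j$. It is nowhere zero and changes whenever one of its arguments changes. Hence $Y$ depends on each feature given any other features. Likewise, features in different pairs are dependent given any set containing $Y$. For small $\varepsilon$, the two features of a pair stay dependent under all conditioning. So the model is faithful.

Under an experiment, the mean of $Y$ is $\frac12$ if in some pair the child is targeted and its parent is not. Otherwise it takes a single different value, determined by the targets and their assigned values. Thus a singleton readout changes whenever the parent set of its target changes, which gives both singleton conditions.

The $2^{p/2}$ members of the class have different collections of effects, while each experiment has at most two possible readouts. At least $p/2$ experiments are therefore necessary. □

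Like the cost analysis of Wang et al. (2020), our bounds count experiments with exact readouts. They do not bound the number of samples per experiment, which depends on the gaps between distinct readouts. The method as described enumerates $\mathcal M$ to find the survivors, so we make no claim of polynomial running time.

## References

Angluin, D., Aspnes, J., Chen, J., Eisenstat, D., and Reyzin, L. Learning acyclic probabilistic circuits using test paths. *Journal of Machine Learning Research*, 10:1881–1911, 2009.

Boeken, P., Forré, P., and Mooij, J. M. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

Eberhardt, F., Glymour, C., and Scheines, R. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. In *UAI*, pp. 178–184, 2005.

Farber, M. and Jamison, R. E. Convexity in graphs and hypergraphs. *SIAM Journal on Algebraic and Discrete Methods*, 7(3):433–444, 1986.

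Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464, 2012.

Hauser, A. and Bühlmann, P. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 55(4):926–939, 2014.

Hu, H., Li, Z., and Vetta, A. Randomized experimental design for causal graph discovery. In *NIPS*, 2014.

Katona, G. On separating systems of a finite set. *Journal of Combinatorial Theory*, 1(2):174–194, 1966.

Meek, C. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

Shanmugam, K., Kocaoglu, M., Dimakis, A. G., and Vishwanath, S. Learning causal graphs with small interventions. In *NIPS*, 2015.

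Tarjan, R. E. and Yannakakis, M. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13(3):566–579, 1984.

Wang, T.-Z., Wu, X.-Z., Huang, S.-J., and Zhou, Z.-H. Cost-effectively identifying causal effects when only response variable is observable. In *ICML*, PMLR 119:10060–10069, 2020, with supplementary material.

Wang, T.-Z. and Zhou, Z.-H. Actively identifying causal effects with latent variables given only response variable observable. In *NeurIPS*, 2021.
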